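\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\Nm}{\llbracket 1,m\rrbracket}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Rfam}{\mathfrak{R}}
\newcommand{\hV}{\hat{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\JER}{\mathrm{JER}}
\newcommand{\GHS}{\mathrm{GHS}}
\newcommand{\DBNR}{\mathrm{DBNR}}
\newcommand{\CT}{\mathrm{CT}}

\title{On strong coherence and closed testing: a short proof}
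\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Strongly coherent confidence envelopes coincide with the envelopes obtained from Joint Error Rate (JER) control and with closed testing procedures, and they form a proper subclass of the coherent envelopes. This is the main result of \citet{PBD}. We prove the whole statement without any lemma or outside result. The three descriptions are arranged in a cycle, which only uses that two families of sets are stable under taking subsets. The separation from coherence is reduced to rounding up a half-integer. One implication of the cycle rests on the same idea as an argument of \citet{COI}, and the simplification lies in the rest of the proof. As a complement, we identify the condition that coherence lacks and the largest loss that this can cause.

\tableofcontents

\section{Introduction}

\subsection{Motivations}

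A confidence envelope bounds the number of false discoveries in all sets of hypotheses at once, so that a set may be selected after seeing the data. The bounds on some sets carry information about other sets, and using this information is called interpolation. \citet{GHS} call an envelope \emph{coherent} when their interpolation rule leaves it unchanged, and their Corollary~1 states that such an envelope is a closed testing procedure. \citet{PBD} and, independently, \citet{TLH} found that this statement fails, and that it becomes true under a stronger condition, named \emph{strong} or \emph{perfect} coherence.

Since this correction concerns the foundations of the subject, it is useful to have a proof that can be read directly from the definitions. Theorem~\ref{thm_main} gathers Propositions~3.7, 3.8 and~3.10 and the conclusion of Appendix~B of \citet{PBD}, and is followed by such a proof. The local confidence bounds of their Section~4 are a separate construction, which we do not discuss.

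\subsection{Model and notations}

Write $\Nm=\{1,\dots,m\}$. The letters $A,S,T,U$ always stand for subsets of $\Nm$. The observation $X$ has an unknown law $\mu$ in a model $\mathfrak F$, the null hypotheses are $H_1,\dots,H_m\subseteq\mathfrak F$, and $\cH_0=\{i:\mu\in H_i\}$. Envelopes, reference families and tests are measurable functions of $X$ that may also depend on the level $\alpha\in(0,1)$. Both arguments are left implicit, and every probability bound is required for all $\mu$ and $\alpha$.

A \emph{confidence envelope} $\hV$ assigns to each $S$ an integer $0\le\hV(S)\le|S|$ in such a way that
\begin{equation}\label{eq_env}
\mathbb P_\mu\big(\forall S,\ |S\cap\cH_0|\le\hV(S)\big)\ge1-\alpha .
\end{equation}

\section{Literature review}

\subsection{JER envelopes and closed testing}

This section recalls the two constructions to be compared. A \emph{reference family} \citep{BNR} is a finite family $\Rfam=((R_k,\zeta_k))_{k\in\cK}$ with $R_k\subseteq\Nm$ and $0\le\zeta_k\le|R_k|$. It defines
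\begin{equation}\label{eq_jer}
\cA(\Rfam)=\{A:\ \forall k\in\cK,\ |A\cap R_k|\le\zeta_k\},
\qquad
\hV^{\JER}_\Rfam(S)=\max_{A\in\cA(\Rfam)}|S\cap A| ,
\end{equation}
and it \emph{controls the JER} if $\mathbb P_\mu(\cH_0\notin\cA(\Rfam))\le\alpha$.

A family of \emph{local tests} $\varphi=(\varphi_U)_U$ takes values in $\{0,1\}$, with the usual convention $\varphi_\varnothing=0$. It is \emph{valid} if $\mathbb P_\mu(\varphi_U=1)\le\alpha$ whenever $U\subseteq\cH_0$. Let us say that $A$ is \emph{retained} if $\varphi_U=0$ for some $U\supseteq A$. The \emph{closed testing procedure} \citep{GS,GHS} is
\begin{equation}\label{eq_ct}
\hV^{\CT}_\varphi(S)=\max\{|A|:\ A\subseteq S,\ A\text{ retained}\}.
\end{equation}

\subsection{Coherence and strong coherence}

We now recall the two notions of coherence, with the notations of \citet{PBD}. An envelope $\hV$ can itself be read as the reference family $\Rfam_{\hV}=((T,\hV(T)))_{T}$, for which
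\begin{equation}\label{eq_AV}
A\in\cA(\Rfam_{\hV})\iff\forall T,\ |A\cap T|\le\hV(T).
\end{equation}
The relevant interpolation operators are
\[
\op_\GHS(\hV)(S)=\min_U\big\{\hV(U)+\hV(S\setminus U)\big\},
\qquad
\op_\JER(\hV)=\hV^{\JER}_{\Rfam_{\hV}} .
\]

\begin{Definition}
A confidence envelope is \emph{coherent} if it is a fixed point of $\op_\GHS$, and \emph{strongly coherent} if it is a fixed point of $\op_\JER$.
\end{Definition}

The term $U=S$ of the minimum equals $\hV(S)$. Hence coherence means that
\begin{equation}\label{eq_coh}
\forall S,U,\qquad \hV(S)\le\hV(U)+\hV(S\setminus U).
\end{equation}

\subsection{Discussion on the existing proofs}\label{sec_discussion}

This section describes what the earlier proofs rely on, and what we take from them.

\citet{PBD} prove the two equivalences separately. The first uses their Lemma~A.1, itself based on Proposition~2.1 of \citet{BNR}. The second imports, in both directions, the correspondence between closed testing and reference families from the supplement of that article. Coherence is obtained through the characterization by two inequalities in Lemma~3 of \citet{GHS}. Their counterexample is a bound of \citet{DBNR} on four hypotheses, whose coherence comes from their Lemma~2.1 and Proposition~2.5.

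\citet[Theorem~5]{TLH} obtain the equivalence between strong coherence and closed testing. We have not examined the proof in their Appendix~D and make no claim about it. Their Example~3.1 is a counterexample on three hypotheses, whose coherence is checked on a table of the $64$ pairs $(S,U)$. For $m=3$, the set function that we use below is theirs, expressed in false discoveries. Writing it in closed form removes the enumeration.

The shortest argument that we know for this equivalence is in \citet[Proposition~4.1]{COI}. They define closed testing by the inversion bound $\max_{U:\varphi_U=0}|S\cap U|$ of \citet{GW}, and observe that each accepted set $U$ satisfies the constraints \eqref{eq_AV}. They define coherence by the two inequalities mentioned above. To reach Theorem~\ref{thm_main} from there, one adds the easy case of general reference families and three further ingredients:
\begin{itemize}
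\item the identity between the inversion bound and \eqref{eq_ct} for arbitrary local tests \citep[supplement]{HSG};
\item Lemma~3 of \citet{GHS};
\item one of the two counterexamples, with its verification.
\end{itemize}
Our proof does without the first two and replaces the third by two one-line computations. The step (iii)$\Rightarrow$(i) below is the observation of \citet{COI}, applied to a largest retained subset of $S$ instead of an accepted set. We do not claim to shorten that step taken alone; the change lets it apply directly to \eqref{eq_ct}. The tests in (ii)$\Rightarrow$(iii) are those used by \citet{PBD}, after \citet{BNR}. The counting in (i)$\Rightarrow$(iv) is the usual justification of interpolation, as in Lemma~1 of \citet{TLH}.

\section{Strong coherence, JER envelopes and closed testing}

\subsection{The characterization}\label{sec_main}

This section contains the main statement and its entire proof.

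\begin{Theorem}[\citealp{PBD}]\label{thm_main}
For a confidence envelope $\hV$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\hV$ is strongly coherent;
\item[(ii)] $\hV=\hV^{\JER}_\Rfam$ for a reference family $\Rfam$ that controls the JER;
\item[(iii)] $\hV=\hV^{\CT}_\varphi$ for a valid family of local tests $\varphi$.
\end{enumerate}
They imply that
\begin{enumerate}
\item[(iv)] $\hV$ is coherent.
\end{enumerate}
For every $m\ge3$, the converse of this last implication is false.
\end{Theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Take $\Rfam=\Rfam_{\hV}$. Its JER control is \eqref{eq_env}.

\smallskip
(ii)$\Rightarrow$(iii). Take $\varphi_U=\mathbf 1\{U\notin\cA(\Rfam)\}$. The family $\cA(\Rfam)$ contains $\varnothing$ and is stable under taking subsets. Hence the retained subsets of $S$ are exactly the sets $S\cap A$ with $A\in\cA(\Rfam)$, and \eqref{eq_jer} and \eqref{eq_ct} are the same maximum. For the same reason, if $U\subseteq\cH_0$ then $\varphi_U=1$ forces $\cH_0\notin\cA(\Rfam)$, so $\varphi$ is valid.

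\smallskip
(iii)$\Rightarrow$(i). Let $A$ be a largest retained subset of $S$. For every $T$, the set $A\cap T$ is a retained subset of $T$, so $|A\cap T|\le\hV(T)$. Thus $A\in\cA(\Rfam_{\hV})$. It achieves $|S\cap A|=\hV(S)$, which no member of $\cA(\Rfam_{\hV})$ can exceed by \eqref{eq_AV}. Hence $\op_\JER(\hV)(S)=\hV(S)$.

\smallskip
(i)$\Rightarrow$(iv). Choose $A\in\cA(\Rfam_{\hV})$ with $|S\cap A|=\hV(S)$. For every $U$,
\[
\hV(S)\le|A\cap U|+|A\cap(S\setminus U)|\le\hV(U)+\hV(S\setminus U).
\]

(iv)$\not\Rightarrow$(i). Take $m\ge3$ disjoint hypotheses, such as $H_i:\theta=i$ for $X\sim\mathcal N(\theta,1)$. Since $|\cH_0|\le1$,
\begin{equation}\label{eq_half}
\hV(S)=\big\lceil|S|/2\big\rceil
\end{equation}
is a confidence envelope. It satisfies \eqref{eq_coh}, because $\hV(U)+\hV(S\setminus U)$ is an integer at least equal to $|S|/2$. Every $A\in\cA(\Rfam_{\hV})$ has $|A|\le\lceil|A|/2\rceil$, that is $|A|\le1$. Hence $\op_\JER(\hV)(\Nm)\le1<\hV(\Nm)$.
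\end{proof}

The next remarks cover the variants and consequences of the statement.

\begin{Remark}\label{rem_pointwise}
All the identities between set functions are proved for a fixed value of $(X,\alpha)$, without using any probability bound. Hence the equivalence remains true if JER control and validity are deleted from (ii) and (iii). It also remains true if equalities are read almost surely under every $\mu$. Applying (ii)$\Rightarrow$(i) to the set function $\op_\JER(\hV)$ shows that $\op_\JER$ is idempotent.
\end{Remark}

\begin{Remark}
The other two interpolation operators of \citet{PBD} do not improve a strongly coherent envelope either. One is the limit of the iterates of $\op_\GHS$, and (iv) applies. The other, $\op_\DBNR$, minimizes the right-hand side below over all families $\cB$ of subsets of $\Nm$. With $A$ as in (i)$\Rightarrow$(iv), the constraints \eqref{eq_AV} give
\[
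\hV(S)=|S\cap A|\le\sum_{T\in\cB}\hV(T)+\Big|S\setminus\bigcup_{T\in\cB}T\Big| ,
\]
with equality for $\cB=\{S\}$.
\end{Remark}

\begin{Remark}
Disjoint hypotheses are only a convenience. In any model with valid $p$-values $p_1,\dots,p_m$, use \eqref{eq_half} on the event $E=\{\max_ip_i\le\alpha\}$ and $\hV(S)=|S|$ elsewhere. An error requires both $E$ and $\cH_0\ne\varnothing$, and the latter gives $\mathbb P_\mu(E)\le\alpha$. We obtain a coherent confidence envelope for which (i) fails on $E$. A similar device appears in \citet[Appendix~A.1]{TLH}.
\end{Remark}

\subsection{The gap between the two notions}

This section gives two complements, which play no role in the proof above. The first one states what must be added to coherence, in terms of the deletion of a single hypothesis.

\begin{Proposition}\label{prop_deletion}
A coherent confidence envelope $\hV$ is strongly coherent if and only if every $S$ with $\hV(S)<|S|$ contains an index $i$ such that $\hV(S\setminus\{i\})=\hV(S)$.
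\end{Proposition}

The second one shows that \eqref{eq_half} is the case $k=1$ of an extremal family.

\begin{Proposition}\label{prop_gap}
Let $\hV$ be a coherent confidence envelope, let $S\subseteq\Nm$ and let $k=\op_\JER(\hV)(S)$. Then
\[
\hV(S)\le\Big\lceil\frac{k}{k+1}\,|S|\Big\rceil .
\]
For every $S$ and every integer $0\le k\le|S|$, equality holds for some coherent envelope in some model.
\end{Proposition}

Both proofs are in Appendix~\ref{app_proofs}.

\section{Conclusion}

Once strong coherence, JER envelopes and closed testing are visited in this order, each description gives the next directly from the definitions. No general comparison between closed testing and inversion is needed, and the idempotence of $\op_\JER$ is a consequence. On the equivalence itself the gain over \citet{COI} is small, since their argument is already brief. It is larger on the relation with coherence, where the formula $\lceil|S|/2\rceil$ replaces both the auxiliary results and the enumeration used before. Proposition~\ref{prop_gap} describes the worst case, and it would be useful to know how close to it the coherent envelopes used in practice can come.

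\appendix

\section{Deferred proofs}\label{app_proofs}

Both proofs use the following fact, which is also contained in Lemma~3.1 of \citet{COI}. If a set function $0\le\hV\le|\cdot|$ satisfies \eqref{eq_coh}, then
\begin{equation}\label{eq_full}
A\in\cA(\Rfam_{\hV})\iff\hV(A)=|A| .
\end{equation}
The direct implication is \eqref{eq_AV} with $T=A$. Conversely, if $\hV(A)=|A|$, then \eqref{eq_coh} gives $|A|\le\hV(T)+|A\setminus T|$ for every $T$, that is $|A\cap T|\le\hV(T)$.

\subsection{Proof of Proposition~\ref{prop_deletion}}

Suppose that $\hV$ is strongly coherent, so that it is a closed testing procedure by Theorem~\ref{thm_main}. If $\hV(S)<|S|$, a largest retained subset of $S$ misses some $i\in S$. It is then also a largest retained subset of $S\setminus\{i\}$, so $\hV(S\setminus\{i\})=\hV(S)$.

Conversely, suppose that the deletion condition holds. Starting from any $S$, delete indices without changing the value of $\hV$, as long as this value is smaller than the size of the current set. The process stops at a set $A\subseteq S$ with $|A|=\hV(A)=\hV(S)$. By \eqref{eq_full}, $A\in\cA(\Rfam_{\hV})$, hence $\op_\JER(\hV)(S)\ge\hV(S)$. The reverse inequality is \eqref{eq_AV} with $T=S$. \qed

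\subsection{Proof of Proposition~\ref{prop_gap}}

Split $S$ into $q=\lfloor|S|/(k+1)\rfloor$ blocks of size $k+1$ and a remainder. By definition of $k$, no block belongs to $\cA(\Rfam_{\hV})$. By \eqref{eq_full}, $\hV$ is therefore at most $k$ on each block. Repeated use of \eqref{eq_coh} gives
\[
\hV(S)\le qk+\big(|S|-q(k+1)\big)=|S|-q=\Big\lceil\frac{k}{k+1}\,|S|\Big\rceil .
\]

For the equality case, set $\hV(T)=\lceil k|T|/(k+1)\rceil$ for all $T$. This function satisfies \eqref{eq_coh}, because $\hV(U)+\hV(T\setminus U)$ is an integer at least equal to $k|T|/(k+1)$. By \eqref{eq_full}, $\cA(\Rfam_{\hV})$ consists of the sets of size at most $k$. Hence $\hV$ is a confidence envelope in any model where $|\cH_0|\le k$ for all $\mu$, and $\op_\JER(\hV)(S)=k$ whenever $|S|\ge k$. \qed

\end{document}
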